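# The Limits of Orthogonal Machine Learning for Demand Estimation: Minimax Cross-Price Effects with a Black-Box First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately own and cross-price elasticities can be estimated when the first stage is known only through its mean squared error for each product. We study the partially linear demand system of Semenova, Goldman, Chernozhukov and Taddy, with Gaussian price shocks, a dictionary of elasticity matrices that is constant across markets, and a growing number of products. For every dictionary we find the minimax error up to constants, at failure probabilities exponentially small in the model's complexity. The first stage enters through Grothendieck's factorization norm. Suppose each product has $k$ competitors and any two products share boundedly many. Then the optimal first-stage term is smaller, by a factor of order $\sqrt k$, than that of Orthogonal Least Squares or of Orthogonal Lasso with any penalty. For nested product categories no such gain is possible. We assume that the price forecasts are at least as accurate as the sales forecasts. The upper bounds need enough markets and a condition that limits the variance contributed by the forecast errors.

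## 1 Introduction

Semenova et al. (2017), henceforth SGCT, estimate many price elasticities in two stages. They forecast prices and sales by machine learning, and then regress the sales residuals on own and cross-price treatments built from the price residuals. With $s$ nonzero coefficients, their Theorem 3.2 bounds the error by a sampling term plus $\sqrt s$ times products of first-stage errors. We ask how much of the second term is unavoidable.

Let the forecasts of each product's price and sales have root mean squared errors $\varepsilon_P$ and $\varepsilon_Y$, and put $\delta=\varepsilon_P\varepsilon_Y$. The cross moment between the sales of product $i$ and the price of product $j$ is then biased by at most $\delta$. These biases cannot vary freely, because each is an inner product of two error series. Pairs of products that are known not to interact can therefore reveal the bias for pairs that do. Least squares discards this information.

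For every dictionary of elasticity matrices, we show that the minimax error at high confidence is a modulus of continuity involving the factorization norm $\gamma_2$. We then evaluate the error in leading cases. The table gives the order of the first-stage term for $C$ products, when $k\delta\le1/8$ and there are many markets. Bounded overlap means that two products share boundedly many competitors.

| Target | Competition | Orthogonal Least Squares | Minimax |
|---|---|---|---|
| One cross-price elasticity | Categories of size $k+1$ | at least $k\delta$ | $k\delta$ |
| One cross-price elasticity | $k$ competitors, bounded overlap | at least $k\delta$ | $\sqrt k\,\delta$ |
| All $kC$ elasticities, $\ell_2$ loss | $k$ prices per product, bounded overlap | at least $\sqrt{kC}\,\delta$ | $\sqrt C\,\delta$ |

In the last row, the bound for least squares also holds for Orthogonal Lasso with any penalty. SGCT hold $C$ fixed, so the table does not contradict their theorems. It shows what happens as the set of competing products grows.

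**Literature review.** Balakrishnan et al. (2023) introduced minimax analysis with black-box first stages. For a scalar treatment in the partially linear model, Jin et al. (2025) show that Double ML (Chernozhukov et al., 2018) is rate-optimal for a binary treatment and essentially so for Gaussian treatment shocks. Their improvements, like those of Mackey et al. (2018), need non-Gaussian shocks. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharper scalar rates given access to the learners' function classes. Kramer et al. (2026) give black-box lower bounds for a sparse vector of mean potential outcomes. Our improvement needs neither non-Gaussianity nor access to the learner. To our knowledge, the minimax error for a structured matrix of effects was not previously known.

Several tools are borrowed. The modulus of continuity follows Donoho (1994), and our estimator adapts the polyhedral estimate of Juditsky and Nemirovski (2020). Armstrong and Kolesár (2021) choose instruments optimally given a set of possible biases, whereas we derive that set from the first stage. Lemma 6.3 uses spectral truncation in the manner of Haagerup and Musat (2007). It is a weighted, noise-tolerant relative of the bound of Balla et al. (2025) on $\gamma_2$ for Boolean matrices without four-cycles.

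Chandrasekaran et al. (2012) and Ćevid et al. (2020) use spectral methods to remove confounding by latent factors. Our errors need have no factor structure. The contrast between categories and networks recalls the role of intransitivity in Bramoullé et al. (2009).

**Structure of the paper.** Section 2 sets out the model, and Section 3 states the results. Section 4 applies them to a single cross-price elasticity. Section 5 concludes, and Section 6 contains the proofs.

## 2 Set-Up and Motivation

We observe $C$ products in markets $t=1,\dots,n$, where a market may be a store in a given week. The sample size is $N=nC$. Log sales $Y_t\in\mathbb R^C$ and log prices $P_t\in\mathbb R^C$ satisfy

$$Y_t=B_0P_t+e_t+U_t,\qquad P_t=p_t+V_t. \tag{2.1}$$

The data are adapted to a filtration $(\mathcal F_t)$, and $\mathcal F_{t-1}$ includes the current controls $Z_t$. The vectors $e_t$ and $p_t$ are unknown and $\mathcal F_{t-1}$-measurable. They may be arbitrary product-specific functions of the controls and of lagged outcomes. The outcome reduced form is $l_t=B_0p_t+e_t$.

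Given known $C\times C$ matrices $A_1,\dots,A_d$ and $1\le s\le d$, the elasticity matrix $B_0$ belongs to

$$\mathcal B=\Big\{B=\sum_{j=1}^d\beta_jA_j:\ \|\beta\|_0\le s,\ \max_i\sum_j|B_{ij}|\le1,\ \max_j\sum_i|B_{ij}|\le1\Big\}.$$

In the terminology of SGCT, $P_t$ is the base treatment and $A_jP_t$ is the $j$th technical treatment.

**Assumption 2.1 (Shocks).** *Given $\mathcal F_{t-1}$, $V_t\sim N(0,Q)$ for an unknown $Q\in\mathcal Q$. The known set $\mathcal Q$ is compact and convex, contains $I$, and consists of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. For all $u$, $\mathbb E[\exp(u'U_t)\mid\mathcal F_{t-1},V_t]\le\exp(\kappa\|u\|_2^2/2)$.*

The first stage supplies $\mathcal F_{t-1}$-measurable forecasts $\widehat p_t$ and $\widehat l_t$, trained for example on earlier or independent data. Denote their errors by $b_t=p_t-\widehat p_t$ and $a_t=l_t-\widehat l_t$. The observed residuals are

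$$\tilde P_t=P_t-\widehat p_t=V_t+b_t,\qquad \tilde Y_t=Y_t-\widehat l_t=B_0V_t+U_t+a_t. \tag{2.2}$$

**Assumption 2.2 (Black-Box First Stage).** *For given $0<\varepsilon_P\le\varepsilon_Y\le1$ and every product $i$, almost surely,*

$$\frac1n\sum_tb_{it}^2\le\varepsilon_P^2,\qquad\frac1n\sum_ta_{it}^2\le\varepsilon_Y^2.$$

This is an in-sample version of the accuracy condition in SGCT, with no rate imposed. Recall that $\delta=\varepsilon_P\varepsilon_Y$.

Fix a seminorm $\|\cdot\|$ on matrices. The minimax error at failure probability $e^{-x}$ is

$$\mathcal R_x=\inf\Big\{r:\ \text{some estimator has }\sup\mathrm P(\|\widehat B-B_0\|>r)\le e^{-x}\Big\}.$$

The supremum runs over $B_0\in\mathcal B$ and all processes satisfying Assumptions 2.1 and 2.2. We write $\mathcal R_x^F$ for the Frobenius norm. Divided by $\sqrt C$, that norm is equivalent to the population version of SGCT's prediction norm.

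### 2.1 Motivating Examples

**Example 1 (Nested Categories).** Take a family of categories $S\subset\{1,\dots,C\}$ with $|S|\ge2$, any two of which are nested or disjoint. Each category contributes the two matrices

$$\operatorname{diag}(1_S),\qquad\frac{1_S1_S'-\operatorname{diag}(1_S)}{|S|-1}.$$

They generate the own-price and average non-self price treatments in equation (5.1) of SGCT.

**Example 2 (Competition Network).** A known pattern $G\subset\{1,\dots,C\}^2$ lists the pairs $(i,j)$ for which price $j$ may affect the sales of product $i$. The *entrywise dictionary* has one matrix for each pair in $G$, with a single unit entry at that pair. Then $d=|G|$ and $\|\widehat B-B_0\|_F=\|\widehat\beta-\beta_0\|_2$.

For an integer $q\ge1$, we say that $G$ has *overlap at most $q$* if two distinct rows share at most $q$ columns and two distinct columns share at most $q$ rows. The overlap can be far below the number of competitors. A projective plane of order $k-1$ gives a pattern with $k$ entries in every row and column and overlap one. Its columns can be relabeled so that it contains the diagonal.

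## 3 Theoretical Results

Throughout, $x\ge2$ and $n\ge2x+2\log(4C)$. The constants $c,K>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$. The upper bounds use the following condition.

**Condition 3.1 (Admissible Level).** *A number $y$ is admissible if $y\le n$ and at least one of $C\varepsilon_Y^2\le1$ and $y\le n\varepsilon_P^2$ holds.*

The condition prevents the variance contributed by the forecast errors from dominating. If $\varepsilon_P=\varepsilon_Y$, every $y\le n/C$ is admissible.

### 3.1 Arbitrary Dictionaries

The factorization norm of a matrix is

$$\gamma_2(M)=\min\Big\{\max_i\|f_i\|_2\,\max_j\|g_j\|_2:\ M_{ij}=f_i'g_j\text{ for all }i,j\Big\},$$

where the vectors may have any dimension. It can be computed by semidefinite programming (Linial et al., 2007).

**Definition 3.1 (Modulus).** *For $\rho>0$, let $\mathcal K_\rho=\{R+M:\|R\|_F\le\rho,\ \gamma_2(M)\le\delta\}$ and*

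$$\omega(\rho)=\sup\{\|\Delta\|:\ \Delta\in\mathcal B-\mathcal B,\ \Delta Q\in\mathcal K_\rho\text{ for some }Q\in\mathcal Q\}.$$

**Definition 3.2 (Orthogonal Minimum Distance).** *Let $g(B)=n^{-1}\sum_t(\tilde Y_t-B\tilde P_t)\tilde P_t'$ and $\langle H,M\rangle=\operatorname{tr}(H'M)$. For a finite set $\mathcal H$ of instrument matrices, define*

$$\widehat B_{\mathcal H}\in\arg\min_{B\in\mathcal B}\ \max_{H\in\mathcal H}|\langle H,g(B)\rangle|.$$

Orthogonal Least Squares solves $\langle A_j,g(B)\rangle=0$ for all $j$. Our instruments may lie outside the span of the dictionary.

**Theorem 3.1 (Minimax Error).** *For every dictionary and every seminorm, the following statements hold.*

*(a) $\mathcal R_x\gtrsim\omega(\sqrt{x/n})$. This remains true with independent Gaussian shocks and nonrandom controls, forecasts and reduced forms.*

*(b) If $x$ is admissible and $x\ge s\log(dN)$, then $\mathcal R_x\asymp\omega(\sqrt{x/n})$. An Orthogonal Minimum Distance estimator attains this rate.*

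*(c) Suppose $\mathcal Q=\{I\}$, $s=d$, and $\|B\|=|\langle L,B\rangle|$ for some matrix $L$. Then $\mathcal R_x\asymp\omega(\sqrt{x/n})$ for every admissible $x$. A single instrument, found by semidefinite programming, attains this rate.*

The set $\mathcal K_\rho$ describes which moment differences cannot be detected. Sampling noise hides a Frobenius ball, and the first stage hides a $\gamma_2$ ball. An analysis based on the largest entry of the bias replaces the second ball by a larger cube. The next two subsections show when that replacement matters. In both, we set

$$y=x+s\log(ed/s).$$

### 3.2 Nested Categories

**Theorem 3.2 (No Gain for Categories).** *In Example 1, suppose $\delta\max_S|S|\le1$ and $y$ is admissible. Let $m_s$ be the largest value of $\sum|S|^2$ over collections of at most $s$ disjoint categories. Then*

$$\sqrt{x/n}+\sqrt{m_s}\,\delta\ \lesssim\ \mathcal R_x^F\ \lesssim\ \sqrt{y/n}+\sqrt{m_s}\,\delta.$$

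*The upper bound is attained with instruments in the span of the dictionary.*

The first-stage terms of the two bounds agree. For the hierarchy used by SGCT, the treatments are therefore adequate instruments, and no estimator avoids the growth of this term with category size.

### 3.3 Competition Networks

**Theorem 3.3 (Limited Overlap).** *Let $G$ have overlap at most $q$.*

*(a) If $y$ is admissible, every dictionary supported on $G$ satisfies $\mathcal R_x^F\lesssim\sqrt{y/n}+\sqrt{qC}\,\delta$. For the entrywise dictionary,*

$$\mathcal R_x^F\lesssim\sqrt{y/n}+\sqrt{\min(s,qC)}\,\delta.$$

*(b) Suppose $G$ has at most $k$ entries in each row and column. Suppose also that the products can be partitioned into blocks $S$ of size $q_0$ with $S\times S\subset G$. If $q_0\delta\le1$ and $n\ge k^2\log(ed)$, then for the entrywise dictionary,*

$$\mathcal R_x^F\gtrsim\sqrt{y/n}+\sqrt{\min(s,q_0C)}\,\delta.$$

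The bounds match, including at constant confidence, whenever $q/q_0$ is bounded. Taking $q_0=1$ covers every pattern of bounded overlap that includes the own-price effects. Adding blocks of size $q_0$ to a pattern of overlap one gives overlap at most $2q_0+1$, so the dependence on $q$ is also sharp.

Thus the factor $\sqrt s$ stops growing at $s\asymp qC$. Further elasticities add sampling error but no first-stage error. The estimator in (a) does not need to know $\varepsilon_P$, $\varepsilon_Y$ or $Q$.

**Comparison with Orthogonal Lasso.** The estimator of SGCT is

$$\widehat\beta_\lambda\in\arg\min_\beta\ \frac1N\sum_t\Big\|\tilde Y_t-\sum_j\beta_jA_j\tilde P_t\Big\|_2^2+\lambda\|\beta\|_1,$$

and $\lambda=0$ gives Orthogonal Least Squares.

**Theorem 3.4 (Lower Bound for Orthogonal Lasso).** *Take the entrywise dictionary of any pattern with at most $k$ entries in each row and column. Suppose $K\sqrt{\log(2C)/n}\le\delta\le1/(8k)$ for a large enough $K$. There is a process in the model for which, with probability at least $0.9$,*

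$$\inf_{\lambda\ge0}\|\widehat\beta_\lambda-\beta_0\|_2\ge\tfrac12\sqrt s\,\delta.$$

For the projective plane pattern with $s=kC$ and $n$ large, Orthogonal Lasso therefore misses the minimax rate by a factor of order at least $\sqrt k$.

**Remark 3.1 (Nonlinearity Is Needed).** Take the entrywise dictionary with $s=d$ and $Q=I$. Consider an estimator $\mathcal L(g(0))$, where $\mathcal L$ is a linear map that fixes every matrix supported on $G$. Its bias can equal $\mathcal L(\delta uv')$ for any sign vectors $u,v$. Averaging over independent uniform signs gives $\mathbb E\|\mathcal L(\delta uv')\|_F^2\ge d\delta^2$. No such estimator improves on $\sqrt d\,\delta$.

**Remark 3.2 (Computation).** The estimator in Theorem 3.3(a) uses exponentially many instruments in $s$. For the entrywise dictionary with $s=d$, there is also a semidefinite program that uses $\delta$. If $x+C^2$ is admissible, its error is $\lesssim\sqrt{(x+C^2)/n}+\sqrt{qC}\,\delta$ with probability at least $1-e^{-x}$.

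## 4 Application to a Single Cross-Price Elasticity

Let $W$ be a zero-one matrix with zero diagonal and $k$ ones in every row and column. Take $s=d=2$ and

$$B=\beta^{own}I+\beta^{cross}W/k.$$

The cross-price treatment is the average price of $k$ competitors, as in equation (2.12) of SGCT. The loss is $|\widehat\beta^{cross}-\beta_0^{cross}|$.

**Corollary 4.1.** *Suppose $k\delta\le1$, the number $4$ is admissible, and the pattern of $I+W$ has overlap at most $q$.*

*(a) The minimax error satisfies*

$$\sqrt{\frac kN}+\frac{k\delta}{\gamma_2(W)}\ \lesssim\ \mathcal R_2\ \lesssim\ \sqrt{\frac kN}+\sqrt{kq}\,\delta.$$

*Its order is $\sqrt{k/N}+k\delta$ for disjoint categories of size $k+1$, and $\sqrt{k/N}+\sqrt k\,\delta$ for bounded $q$.*

*(b) Let $\mathcal Q=\{I\}$ and hold $W,\varepsilon_P,\varepsilon_Y$ fixed. For all large $n$, $\mathcal R_2\asymp k\delta/\gamma_2(W)$.*

*(c) Hold $W,\varepsilon_P,\varepsilon_Y$ fixed. There is a process with $B_0=0$ for which the Orthogonal Least Squares estimate of $\beta^{cross}$ has probability limit at least $k\delta/3$ as $n\to\infty$.*

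Suppose the two forecasts are equally accurate. With categories, the oracle rate $\sqrt{k/N}$ is attainable exactly when their errors are $O((kN)^{-1/4})$. With bounded overlap, $O(N^{-1/4})$ is necessary and sufficient. The improved instrument is simple here: it deletes the singular values of $W$ above a constant multiple of $\sqrt{qk}$.

## 5 Conclusion

In this demand system, the cost of a black-box first stage is measured by the factorization norm. Using the treatments as their own instruments gives the optimal first-stage term for nested categories. It can lose a factor of order $\sqrt k$ on networks with little overlap.

We have not characterized the vector-valued error at constant confidence for every dictionary, or treated dictionaries that vary across markets. We also do not know whether both terms in Theorem 3.3(a) can be attained in polynomial time.

## 6 Appendix

**Notation.** Let $\gamma_2^*$ be the norm dual to $\gamma_2$. From the definition,

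$$\max_{i,j}|M_{ij}|\le\gamma_2(M)\le\max_i\|M_{i\cdot}\|_2\le\|M\|_F. \tag{6.1}$$

Hence $\|M\|_F\le C\gamma_2(M)$ and $\gamma_2^*(H)\le\sum_{i,j}|H_{ij}|$. A nonzero matrix made of all-ones blocks on disjoint rows and disjoint columns has $\gamma_2=1$.

Write $\|\cdot\|_{\mathcal K}$ for the norm with unit ball $\mathcal K_\rho$. Its dual norm is

$$h(H)=\rho\|H\|_F+\delta\gamma_2^*(H).$$

Let $\mathcal D$ be the set of matrices of unit Frobenius norm that are combinations of at most $2s$ dictionary elements.

### 6.1 Proofs of the Main Results

*Proof of Theorem 3.1(a).* **Step 1. Two priors.** Take $B',B''\in\mathcal B$ and $Q\in\mathcal Q$ such that $\Delta=B'-B''$ satisfies

$$\Delta Q=R+M,\qquad\|R\|_F^2\le x/n,\qquad\gamma_2(M)\le\delta.$$

Put $\theta=1/(16\sqrt\kappa)$, $\bar B=\theta(B'+B'')$ and $B_\pm=\bar B\pm\theta\Delta$. Then $B_+=2\theta B'$ and $B_-=2\theta B''$ belong to $\mathcal B$. Since $\theta\le1/16$, we can write $\theta M=F_1F_2'$, where the rows of $F_1$ and $F_2$ have norms at most $\varepsilon_Y/4$ and $\varepsilon_P/4$.

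Fix distinct control values and any forecasts. Every array of errors then corresponds to some reduced form functions. Let $U_t\sim N(0,I)$ and $V_t\sim N(0,Q)$ be independent. Under the prior indexed by $\pm$, set $B_0=B_\pm$, draw independent standard Gaussian vectors $\xi_t$, and set

$$b_t=F_2\xi_t,\qquad a_t=\bar BF_2\xi_t\mp F_1\xi_t.$$

Given the $\xi_t$, these errors are nonrandom.

The absolute row sums of $\bar B$ are at most one and $\varepsilon_P\le\varepsilon_Y$. So $a_{it}$ and $b_{it}$ have prior standard deviations at most $\varepsilon_Y/2$ and $\varepsilon_P/2$. Since $\mathrm P(\chi_n^2>4n)\le e^{-n/2}$, Assumption 2.2 fails with prior probability at most $2Ce^{-n/2}\le e^{-x}/2$.

**Step 2. The mixtures are close.** The data are equivalent to the pairs

$$\tilde P_t=V_t+F_2\xi_t,\qquad\tilde Y_t-\bar B\tilde P_t=\pm(\theta\Delta V_t-F_1\xi_t)+U_t.$$

Under either mixture these pairs are i.i.d. centered Gaussian. Their marginal covariance matrices do not depend on the sign, and are at least $I/\kappa$ and $I$. Their cross covariance is $\pm(\theta\Delta Q-F_1F_2')=\pm\theta R$.

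One linear change of coordinates therefore reduces both laws to independent standard bivariate normals with correlations $\pm r_i$, where

$$\sum_ir_i^2\le\kappa\theta^2\|R\|_F^2\le\frac{x}{256n}.$$

The Kullback–Leibler divergence between the mixtures is $n\sum_i2r_i^2/(1-r_i^2)\le x/64$.

**Step 3. Testing.** By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-x/64}/2$. Suppose an estimator has failure probability at most $e^{-x}$ at a radius below $\theta\|\Delta\|$. Choosing the nearer of $B_+$ and $B_-$ gives a test whose errors sum to at most $3e^{-x}$. This is impossible for $x\ge2$. Hence $\mathcal R_x\ge\theta\|\Delta\|$, and we take the supremum over $\Delta$. ∎

*Proof of Theorem 3.1(b).* Let $\rho=\sqrt{x/n}$. Since $\mathcal Q$ is compact and convex, the minimax theorem gives

$$\Phi(\Delta):=\min_{Q\in\mathcal Q}\|\Delta Q\|_{\mathcal K}=\max_{h(H)\le1}\ \min_{Q\in\mathcal Q}\langle H,\Delta Q\rangle.$$

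Let $H(\Delta)$ be a maximizer. The function $\Phi$ is $\kappa/\rho$-Lipschitz in the Frobenius norm, and so is $\Delta\mapsto\langle H,\Delta Q\rangle$ when $h(H)\le1$. The set $\mathcal K_\rho$ lies in the Frobenius ball of radius $\rho+C\delta$, so $\Phi\ge1/\{\kappa(\rho+C\delta)\}$ on $\mathcal D$.

Take a Frobenius net of $\mathcal D$ with mesh

$$\eta=\frac{\rho}{4\kappa^2(\rho+C\delta)}\ge\frac1{8\kappa^2N},$$

and let $\mathcal H$ consist of the matrices $H(\Delta^\circ)$ for $\Delta^\circ$ in the net. We can arrange that $\log|\mathcal H|\le2s\log(3d/\eta)\lesssim x$. For $\Delta\in\mathcal D$, its nearest net point $\Delta^\circ$, and every $Q\in\mathcal Q$,

$$\langle H(\Delta^\circ),\Delta Q\rangle\ge\Phi(\Delta)-2\kappa\eta/\rho\ge\Phi(\Delta)/2.$$

By homogeneity and Lemma 6.1(b) with $y=x$, we have $\Phi(B_0-\widehat B_{\mathcal H})\le K$ with probability at least $1-e^{-x}$. We may take $K\ge1$. The set $\mathcal B-\mathcal B$ is star-shaped about zero, so $(B_0-\widehat B_{\mathcal H})/K$ is feasible in Definition 3.1. Thus $\|\widehat B_{\mathcal H}-B_0\|\le K\omega(\rho)$. ∎

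*Proof of Theorem 3.1(c).* Here $\mathcal B$ is convex and symmetric. With $\rho=\sqrt{x/n}$, the modulus is the support function of $2\mathcal B\cap\mathcal K_\rho$ at $L$. Zero is interior to $\mathcal K_\rho$, so convex duality gives

$$\omega(\rho)=\min_H\Big\{2\max_{B\in\mathcal B}\langle L-H,B\rangle+h(H)\Big\}.$$

This is a semidefinite program. For a minimizer $H$, estimate $\langle L,B_0\rangle$ by $\langle H,g(0)\rangle$. By Lemma 6.1(a), with probability at least $1-e^{-x}$ the error is at most $|\langle L-H,B_0\rangle|+Kh(H)\lesssim\omega(\rho)$. ∎

*Proof of Theorem 3.2.* Any $\Delta\in\mathcal D$ is supported on the union of $S\times S$ over at most $2s$ categories. The maximal ones among them are disjoint, so $\Delta$ has at most $m_{2s}\le2m_s$ nonzero entries. Hence $\gamma_2^*(\Delta)\le\sqrt{2m_s}$. Lemma 6.2 with $H=\Delta$ gives the upper bound.

For the lower bound, take disjoint categories attaining $m_s$ and put

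$$\Delta=\frac\delta2\sum_S\{1_S1_S'-\operatorname{diag}(1_S)\}.$$

Then $\Delta\in\mathcal B$, $\gamma_2(\Delta)\le\delta$ and $\|\Delta\|_F^2\ge\delta^2m_s/8$. The matrix $\sqrt{x/(n|S|)}\operatorname{diag}(1_S)$ also belongs to $\mathcal B$, and has Frobenius norm $\sqrt{x/n}$. Both are feasible in Definition 3.1 with $Q=I$, so Theorem 3.1(a) applies. ∎

*Proof of Theorem 3.3.* (a) Lemma 6.3 with $\eta=1/(4\kappa^2)$ verifies the hypothesis of Lemma 6.2 with $\Gamma\lesssim\sqrt{qC}$. For the entrywise dictionary, $H=\Delta$ also verifies it with $\Gamma=\sqrt{2s}$.

(b) If $s<q_0^2$, choose a square of side $\lfloor\sqrt s\rfloor$ inside one block. Otherwise choose $\min(\lfloor s/q_0^2\rfloor,C/q_0)$ whole blocks. Let $\Delta$ equal $\delta$ on the chosen entries and zero elsewhere. Then

$$\Delta\in\mathcal B,\qquad\gamma_2(\Delta)=\delta,\qquad\|\Delta\|_F^2\ge\delta^2\min(s,q_0C)/4.$$

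Theorem 3.1(a) gives the first-stage term. Applied to a matrix with one entry equal to $\sqrt{x/n}$, it also gives $\mathcal R_x^F\gtrsim\sqrt{x/n}$.

For the remaining term, set $a_t=b_t=0$ and take independent standard Gaussian shocks. The divergence between the laws at $B$ and $B'$ is $n\|B-B'\|_F^2/2$. The Gilbert–Varshamov bound supplies at least $\max\{2,\exp(cs\log(ed/s))\}$ vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries and pairwise distances at least $c\sqrt s$.

Multiply these vectors by a small constant times $\sqrt{\log(ed/s)/n}$. The resulting matrices lie in $\mathcal B$ because $n\ge k^2\log(ed)$. Their divergences from $B=0$ are an arbitrarily small fraction of the logarithm of their number. Fano's method (Tsybakov, 2009, Theorem 2.5) then gives an error $\gtrsim\sqrt{s\log(ed/s)/n}$ with probability at least $1/2>e^{-x}$. ∎

*Proof of Theorem 3.4.* Fix $E\subset G$ with $|E|=s$, sign vectors $u,v$, and signs $\xi_t$. Let $B_0$ equal $\delta uv'$ on $E$ and zero elsewhere. Take independent standard Gaussian shocks, $b_t=\varepsilon_P\xi_tv$ and $a_t=-\varepsilon_Y\xi_tu$.

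The matrices $\widehat M=n^{-1}\sum_t\tilde Y_t\tilde P_t'$ and $\widehat\Sigma=n^{-1}\sum_t\tilde P_t\tilde P_t'$ have means $B_0-\delta uv'$ and $I+\varepsilon_P^2vv'$. Their entries are averages of independent variables with bounded subexponential norms. By Bernstein's inequality and a union bound, all entries are within $\delta/8$ of their means with probability at least $0.9$.

On this event, $|\widehat M_{ij}|\le\delta/8$ on $E$. Also, every entry of $\widehat M$ and of $\widehat\Sigma-I$ is at most $9\delta/8$ in absolute value, because $\varepsilon_P^2\le\delta$.

The Lasso separates over rows. Let $z$ be row $i$ of a solution, which has at most $k$ nonzero entries. For $(i,j)\in G$, the optimality conditions say that $z_j$ is a soft thresholding of $\widehat M_{ij}-((\widehat\Sigma-I)z)_j$. So, for every $\lambda\ge0$,

$$|z_j|\le|\widehat M_{ij}|+\tfrac98k\delta\|z\|_\infty\le|\widehat M_{ij}|+\tfrac14\|z\|_\infty.$$

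This gives $\|z\|_\infty\le3\delta/2$, and then $|z_j|\le\delta/2$ for $(i,j)\in E$. The true entries on $E$ have absolute value $\delta$. ∎

*Proof of Remark 3.2.* Let $\rho^2=(x+C^2)/n$, and let $\widehat B$ minimize $\|g(B)\|_{\mathcal K}$ over the convex set $\mathcal B$. Apply Lemma 6.1(b) to a $1/2$-net of the unit ball of $h$, which has at most $5^{C^2}$ points. It gives $\|g(B)-(B_0-B)Q\|_{\mathcal K}\lesssim1$ uniformly on $\mathcal B$. Hence $\Delta=B_0-\widehat B$ satisfies $\|\Delta Q\|_{\mathcal K}\lesssim1$.

If $\Delta\ne0$, take $H$ from Lemma 6.3 for $\Delta/\|\Delta\|_F$ and $\eta=1/(2\kappa^2)$. Then $\|\Delta\|_F/(2\kappa)\le\langle H,\Delta Q\rangle\lesssim h(H)\lesssim\rho+\sqrt{qC}\,\delta$. ∎

*Proof of Corollary 4.1.* (a) The matrices $I$ and $W$ are orthogonal, and $\|W/k\|_F=\sqrt{C/k}$. So the loss is at most $\sqrt{k/C}\,\|\widehat B-B_0\|_F$, and Theorem 3.3(a) with $y=4$ gives the upper bound.

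For the lower bound, apply Theorem 3.1(a) to $\Delta=\beta W/k$, first with $\beta=\sqrt{2k/N}$ and then with $\beta=k\delta/\gamma_2(W)$. Both values are at most one. Finally, $\gamma_2(W)\le\sqrt k$ by (6.1), and $\gamma_2(W)\le2$ for categories.

(b) For $\Delta=\alpha I+\beta W/k$, we have $\gamma_2(\Delta)\ge|\alpha|$. The triangle inequality then gives $|\beta|\gamma_2(W)/k\le2\gamma_2(\Delta)$. By (6.1), $\omega(\rho)\le2k(\rho+\delta)/\gamma_2(W)$. Apply Theorem 3.1(c) once $\sqrt{2/n}\le\delta$.

(c) Take independent standard Gaussian shocks, $a_t=\varepsilon_Y\xi_t\mathbf 1$ and $b_t=\varepsilon_P\xi_t\mathbf 1$, with signs $\xi_t$. Then $g(B)$ converges to $\delta\mathbf{11}'-B(I+\varepsilon_P^2\mathbf{11}')$. The limiting normal equations are

$$\beta^{own}=\beta^{cross}/k=\delta-\varepsilon_P^2(\beta^{own}+\beta^{cross}).$$

Their solution has $\beta^{cross}=k\delta/\{1+(k+1)\varepsilon_P^2\}\ge k\delta/3$. ∎

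### 6.2 Supplementary Lemmas

**Lemma 6.1 (Deviation of the Moments).** *Let $y\ge x$ be admissible, let $\rho=\sqrt{y/n}$, and fix $K_0\ge1$. Here $K$ may also depend on $K_0$.*

*(a) For fixed $H$, fixed $B\in\mathcal B$ and $0<z\le K_0y$, with probability at least $1-10e^{-z}$,*

$$|\langle H,g(B)-(B_0-B)Q\rangle|\le Kh(H). \tag{6.2}$$

*(b) Suppose $y\ge s\log(ed/s)$ and $\log|\mathcal H|\le K_0y$. With probability at least $1-e^{-x}$, (6.2) holds for all $H\in\mathcal H$ and $B\in\mathcal B$. On that event,*

$$\max_{H\in\mathcal H}|\langle H,(B_0-\widehat B_{\mathcal H})Q\rangle|\le2K\max_{H\in\mathcal H}h(H).$$

*Proof.* (a) Put $\Delta=B_0-B$ and $w_t=a_t-Bb_t$. The row and column sum bounds give $\|\Delta\|_{op}\le2$. Each coordinate of $w_t$ has root mean square at most $\varepsilon_Y+\varepsilon_P\le2\varepsilon_Y$. By (2.2), the quantity inside the absolute value in (6.2) is the average over $t$ of

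$$\underbrace{(\Delta V_t)'HV_t-\langle H,\Delta Q\rangle}_{I_1}+\underbrace{U_t'HV_t}_{I_2}+\underbrace{(\Delta V_t)'Hb_t}_{I_3}+\underbrace{U_t'Hb_t}_{I_4}+\underbrace{w_t'HV_t}_{I_5}+\underbrace{w_t'Hb_t}_{I_6}.$$

**Terms $I_1,I_2$.** The first is a centered Gaussian quadratic form, and $\|\Delta'H\|_F\le2\|H\|_F$. For the second,

$$\mathbb E[e^{\mu I_2}\mid\mathcal F_{t-1}]\le\mathbb E[e^{\kappa\mu^2\|HV_t\|_2^2/2}\mid\mathcal F_{t-1}].$$

So both have conditional moment generating functions at most $\exp(K\mu^2\|H\|_F^2)$ for $|\mu|\le c/\|H\|_F$. By Chernoff's bound, each average has absolute value at most $K\|H\|_F(\sqrt{z/n}+z/n)$, except with probability $2e^{-z}$. Since $\rho\le1$, this is at most $K\rho\|H\|_F$.

**Terms $I_3,I_4,I_5$.** Let $f_i=n^{-1/2}(w_{i1},\dots,w_{in})'$. Then

$$\Big(\frac1n\sum_t\|H'w_t\|_2^2\Big)^{1/2}\le\sum_j\Big\|\sum_iH_{ij}f_i\Big\|_2=\max_{\|g_j\|_2\le1}\sum_{i,j}H_{ij}f_i'g_j\le2\varepsilon_Y\gamma_2^*(H).$$

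The left side is also at most $2\varepsilon_Y\sqrt C\|H\|_F$. The same two bounds hold for $Hb_t$.

The three terms are therefore conditionally subGaussian martingale differences whose variance proxies have a deterministically bounded sum. Except with probability $2e^{-z}$, each average has absolute value at most

$$K\rho\,\varepsilon_Y\min\{\sqrt C\|H\|_F,\ \gamma_2^*(H)\}.$$

By admissibility, $\sqrt C\varepsilon_Y\le1$ or $\rho\le\varepsilon_P$. In either case this is at most $Kh(H)$.

**Term $I_6$.** The matrix $n^{-1}\sum_tw_tb_t'$ has $\gamma_2$ norm at most $2\delta$. So the average of $I_6$ is at most $2\delta\gamma_2^*(H)$ in absolute value.

(b) The set $\mathcal B$ is a union of $\binom ds$ unit balls of normed spaces of dimension at most $s$. In each, take zero and a $1/2$-net with at most $5^s$ points. The supremum of the absolute value of an affine function on the ball is at most five times its maximum on these points. The expression in (6.2) is affine in $B$, so (a) and a union bound prove the first claim.

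The second claim follows because $\max_H|\langle H,g(\widehat B_{\mathcal H})\rangle|\le\max_H|\langle H,g(B_0)\rangle|$. ∎

**Lemma 6.2 (Nearby Instruments).** *Let $y=x+s\log(ed/s)$ be admissible. Suppose that for every $\Delta\in\mathcal D$ there is $H$ with $\|H-\Delta\|_F\le1/(4\kappa^2)$ and $\gamma_2^*(H)\le\Gamma$. Then $\mathcal R_x^F\lesssim\sqrt{y/n}+\Gamma\delta$.*

*Proof.* Let $\mathcal H$ contain one such $H$ for each point of a $1/(4\kappa^2)$-net of $\mathcal D$, chosen so that $\log|\mathcal H|\lesssim y$. Every $\Delta\in\mathcal D$ is within $1/(2\kappa^2)$ of some $H\in\mathcal H$. For that $H$ and every $Q\in\mathcal Q$,

$$\langle H,\Delta Q\rangle\ge\langle\Delta,\Delta Q\rangle-\kappa\|H-\Delta\|_F\ge\frac1{2\kappa}.$$

Moreover, $h(H)\le2\sqrt{y/n}+\Gamma\delta$ on $\mathcal H$. Apply Lemma 6.1(b) and homogeneity. ∎

**Lemma 6.3 (Spectral Truncation under Limited Overlap).** *Let $\Delta$ have unit Frobenius norm and be supported on a pattern of overlap at most $q$. For every $\eta>0$ there is $H$ with*

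$$\|H-\Delta\|_F\le\eta,\qquad\gamma_2^*(H)\le4\sqrt{qC}/\eta.$$

*Proof.* **Step 1. Splitting.** Let $r_i$ and $c_j$ be the Euclidean norms of the rows and columns of $\Delta$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the entries with $r_i\ge c_j$. Put $\Lambda=\operatorname{diag}(r_i)$ and write $\Delta_1=\Lambda T$, where $T$ has a zero row wherever $r_i=0$.

The rows $T_i$ of $T$ have norm at most one. So do its columns, because every nonzero entry satisfies $|T_{ij}|=|\Delta_{ij}|/r_i\le|\Delta_{ij}|/c_j$.

**Step 2. Overlap.** For $m\ne i$, the inner product of $T_i$ and $T_m$ has at most $q$ nonzero terms. By Cauchy–Schwarz,

$$\|TT_i\|_2^2=\sum_m(T_m'T_i)^2\le\|T_i\|_2^4+q\sum_jT_{ij}^2\sum_{m\ne i}T_{mj}^2\le2q\|T_i\|_2^2.$$

**Step 3. Truncation.** Set $\tau=2\sqrt q/\eta$. Let $\Pi$ project onto the eigenspaces of $T'T$ with eigenvalues at most $\tau^2$, and put $H_1=\Delta_1\Pi$. Since $I-\Pi\preceq T'T/\tau^2$, Step 2 gives

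$$\|H_1-\Delta_1\|_F^2=\sum_ir_i^2\|(I-\Pi)T_i\|_2^2\le\frac{2q}{\tau^2}\|\Delta_1\|_F^2=\frac{\eta^2}2\|\Delta_1\|_F^2.$$

If $F_1$ and $F_2$ have rows of norm at most one, then $\sum_ir_i^2=1$ implies

$$\langle H_1,F_1F_2'\rangle=\langle T\Pi F_2,\Lambda F_1\rangle\le\tau\|F_2\|_F\|\Lambda F_1\|_F\le\tau\sqrt C.$$

Thus $\gamma_2^*(H_1)\le\tau\sqrt C$.

**Step 4. Conclusion.** Exchanging rows and columns gives $H_2$ with the same two bounds relative to $\Delta_2$. Since $\|\Delta_1\|_F+\|\Delta_2\|_F\le\sqrt2$, the matrix $H=H_1+H_2$ has both required properties. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balla, I., Hambardzumyan, L., and Tomon, I. (2025). Factorization norm and an inverse theorem for MaxCut. Preprint.

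Bramoullé, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics*, 150.

Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research*, 21.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

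Haagerup, U. and Musat, M. (2007). On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 250.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14.

Kramer, P., Kennedy, E. H., and Opper, I. M. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.

Linial, N., Mendelson, S., Schechtman, G., and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica*, 27.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*.

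Semenova, V., Goldman, M., Chernozhukov, V., and Taddy, M. (2017). Orthogonal machine learning for demand estimation: High dimensional causal inference in dynamic panels. arXiv:1712.09988. Theorem and equation numbers refer to the version with this title.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
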